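# Geometric Ergodicity of Hamiltonian Monte Carlo on Deep Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Metropolis-adjusted leapfrog Hamiltonian Monte Carlo (HMC), with a random trajectory length and a step size that shrinks with the energy, is geometrically ergodic on Bayesian neural net posteriors with Gaussian priors. The result holds at any depth and width, for any data and any prior variance. It covers ReLU, tanh and GELU gates, attention and normalization layers. A polynomial rate of shrinkage suffices, and it cannot be omitted: with a fixed step size, the mean squared error of HMC can decay more slowly than every power of the run length, already at depth two. We also prove that the unmodified bouncy particle sampler converges exponentially on all such nets with smooth gates. The main tool is a globally Lipschitz vector field along which the potential satisfies an Euler-type inequality. We construct it from o-minimal geometry and the finiteness principle for Lipschitz selections.

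## 1 Introduction

Since the work of Neal [21], HMC has been the reference algorithm for Bayesian neural nets, and cheaper approximations are routinely judged against it [15]. The standard justification for putting error bars on the output of a Markov chain is *geometric ergodicity*: convergence from every starting point at a common exponential rate. For a reversible chain it gives a central limit theorem for every square-integrable quantity [24].

The known criteria for geometric ergodicity of leapfrog HMC ask that the gradient of the potential grow at most linearly and point away from the origin [10, 19]. Deep nets violate both requirements. Their potentials have valleys that run to infinity and become arbitrarily narrow, and with ReLU gates the gradient is not even continuous. To our knowledge it has been open whether HMC, under any rule for the step size, is geometrically ergodic on general deep nets. We answer this as follows.

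**Theorem 1.1 (Informal statement of Theorem 3.3 and Corollary 3.4).** *Take a net of any depth and width built from the usual layers, any data, and any Gaussian prior on all the weights. If the leapfrog step size decreases like a large enough power of the current energy level, then HMC with a random trajectory length is geometrically ergodic. It reaches total variation error $\epsilon$ with $O(\log(1/\epsilon))$ gradient evaluations in expectation.*

The condition only concerns very high energies. Below any chosen energy level the algorithm can be ordinary HMC, and one fixed rule works for all architectures. The proof rests on a geometric fact that does not mention sampling.

**Lemma 1.2 (Informal statement of Lemma 3.2).** *For every such potential $F$ there is a globally Lipschitz vector field $Y$ with $\langle Y,\nabla F\rangle\ge F-\mathrm{const}$.*

With $Y(x)$ a multiple of $x$, this is the dissipativity assumption that is common in the literature. That choice fails for small tanh nets at every prior variance. The lemma says that a substitute always exists.

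**Organization.** Section 2 reviews earlier work. Section 3 states the results, including one for the bouncy particle sampler. Section 4 collects the theorems we quote, and Section 5 proves the main theorem. Section 6 shows that control of the step size is necessary, and Section 7 lists open questions. The appendices prove the supporting lemmas and the result on the bouncy particle sampler.

## 2 Related Work

**Review of Geometric Ergodicity of HMC.** Livingstone, Betancourt, Byrne and Girolami [19] and Durmus, Moulines and Saksman [10] treat a fixed step size under the conditions described above. No-U-Turn variants are studied in [12]. Bou-Rabee and Sanz-Serna [4] treat the exact Hamiltonian flow with random durations, assuming dissipativity.

It is known that tails lighter than Gaussian can destroy geometric ergodicity [19], and that frequent rejection can destroy the central limit theorem [23]. Narrow valleys also defeat random walk Metropolis [16, 25]. Section 6 quantifies these mechanisms for nets. State-dependent step sizes have been proposed as a remedy [2, 20], but we know of no convergence rate for them on deep nets.

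**Review of Sampling Guarantees for Neural Nets.** Kumar, Jha and Mukherjee [17] prove convergence of Langevin Monte Carlo at depth two, with a fixed outer layer and regularization above a threshold. Tiwary, Jhajharia and Banerjee [27] prove a Poincaré inequality for sufficiently wide deep classifiers with bounded smooth gates, with constants much more explicit than ours. Neither result gives a rate for HMC. For ReLU nets, Dinh, Ho and Nguyen [7] show that one leapfrog step across a kink can incur an energy error of the order of the step size. Our Lemma 5.1 bounds the error of a whole trajectory by that order, however many kinks it crosses.

**Review of the Bouncy Particle Sampler.** This sampler [5] is known to converge exponentially under several sets of conditions [1, 6, 9]. All of them require the Hessian of $F$ to be bounded below or to be $O(1+|\nabla F|)$. Both requirements fail for the linear nets of Section 6.

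**Related Work on the Techniques.** Wu [30] used a general vector field in place of $x$ in Lyapunov functions for damped Hamiltonian systems, with its existence as a hypothesis. Testing gradient inequalities along definable curves goes back to Kurdyka [18]. The chain rule for backpropagation along curves is due to Bolte and Pauwels [3]. Lipschitz vector fields adapted to subanalytic sets arise in the theory of Lipschitz stratifications [22], but the potentials of tanh or softmax nets are not globally subanalytic. We use the selection theorem of Fefferman and Shvartsman [11] instead.

## 3 Setup and Main Results

We write $|\cdot|$ for the Euclidean or operator norm and $B_R$ for the closed ball of radius $R$ about the origin. The weights are $x\in\mathbb R^d$, and the posterior is $\mu(dx)\propto e^{-F(x)}dx$. The algorithm has access to $F$ and to a map $g$, the output of backpropagation. For smooth nets $g=\nabla F$. Positive constants $c,C$ may change from line to line.

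**Definition 1 (Tame potentials).** A pair of maps $f:\mathbb R^a\to\mathbb R^{a'}$, $J:\mathbb R^a\to\mathbb R^{a'\times a}$ has *order $k$* if there is a constant $C$ with the following property. For every $R\ge1$ there are $\phi:B_R\to\mathbb R$ and $s:B_R\to\mathbb R^a$ such that $|J|,|s|\le CR^k$ on $B_R$ and
$$|f(y)-f(x)-J(x)(y-x)|\le\phi(y)-\phi(x)-\langle s(x),y-x\rangle\qquad(x,y\in B_R).\tag{1}$$
We call $(F,g)$ a *tame potential of order $k$*, for an integer $k\ge1$, if:

1. $(F,g^\top)$ has order $k$;
2. $F$ and $g$ are definable in an o-minimal structure on the real field (see Section 4);
3. $F(x)\ge\frac\lambda2|x|^2$ for some $\lambda>0$.

The function $\phi$ is a control function in the sense of Veselý and Zajíček [28]. It lets us treat smooth gates and ReLU gates together.

**Lemma 3.1.** *Consider any finite computational graph built from sums, products, tanh, sigmoid, SoftPlus, SiLU, GELU, ReLU, maxima, softmax, and normalization layers with a positive stabilizing constant. Take any finite data set, the squared or cross-entropy loss, and any nondegenerate Gaussian prior. Then the negative log-posterior, shifted by a constant, and its backpropagated gradient form a tame potential of some finite order.*

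**Lemma 3.2 (Euler field).** *For every tame potential of order $k$ there are a smooth map $Y:\mathbb R^d\to\mathbb R^d$ and constants $K,b\ge0$ such that, for all $x$,*
$$|Y(x)|\le2|x|,\qquad |DY(x)|\le K,\qquad \langle Y(x),g(x)\rangle\ge F(x)-b.\tag{2}$$
*The constant $K$ depends only on $d$ and $k$.*

These lemmas are proved in Appendices A and B. We now define the algorithm. Let $H(x,v)=F(x)+\frac12|v|^2$.

**Definition 2 (HMC with an energy-dependent step size).** Fix $T>0$, $\Delta\in[0,\infty]$, and a nondecreasing function $N:[0,\infty)\to\{1,2,\dots\}$. One transition from $x$ is as follows.

1. Draw independent $v\sim\mathcal N(0,I)$ and $\zeta\sim\mathrm{Exp}(1)$, and set $u=H(x,v)+\zeta$.
2. Set $h=T/N(u)$ and draw $n$ uniformly from $\{1,\dots,N(u)\}$.
3. From $(x_0,v_0)=(x,v)$, run $n$ leapfrog steps
$$p_j=v_j-\tfrac h2g(x_j),\qquad x_{j+1}=x_j+hp_j,\qquad v_{j+1}=p_j-\tfrac h2g(x_{j+1}).$$
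4. Write $H_j=H(x_j,v_j)$. Move to $x_n$ if $H_n\le u$ and $\max_{j\le n}H_j\le u+\Delta$. Otherwise stay at $x$.

We denote the transition kernel by $P$.

For constant $N$ and $\Delta=\infty$ this is ordinary HMC with a random number of steps, since $H_n\le u$ then has conditional probability $\min(1,e^{H_0-H_n})$. The slice form of the test and the divergence threshold $\Delta$ are as in [14].

**Theorem 3.3 (Geometric Ergodicity of HMC for Any Depth, Width and Data).** *Let $(F,g)$ be a tame potential of order $k$, and suppose $N(u)/u^k\to\infty$ as $u\to\infty$. Then $P$ is reversible with respect to $\mu$, and there are $C<\infty$ and $\rho<1$ such that*
$$\|P^t(x,\cdot)-\mu\|_{\rm TV}\le C\,(1+F(x))\,\rho^t\qquad\text{for all }x\in\mathbb R^d,\ t\in\mathbb N.$$

**Corollary 3.4.** *In this setting $P$ has a spectral gap on $L^2(\mu)$, and the central limit theorem holds for every function in $L^2(\mu)$. If also $\log N(u)=o(u)$, then from any fixed starting point the chain reaches total variation error $\epsilon$ with $O(\log(1/\epsilon))$ evaluations of $F$ and $g$ in expectation.*

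Three remarks clarify the scope of these results.

*First,* the order $k$ need not be known. The rule $N(u)=\lceil(2+u)^{\log(2+u)}\rceil$ meets both growth conditions for every net.

*Second,* the field $Y$ cannot in general be radial. Consider the net $z\mapsto w_4\tanh(w_2\tanh(w_1z)+w_3)$ with the squared loss at the single datum $(1,0)$. At $x=(1,-r,1+r\tanh1,r)$, for any Gaussian prior,
$$\langle x,\nabla F(x)\rangle=-r^3\tanh(1)\operatorname{sech}^4(1)+O(r^2)\longrightarrow-\infty.$$

*Third,* $C$ and $\rho$ depend on the net and the data, and we claim no polynomial bound on them. The contraction factor at high energy, found in Step 3 of Section 5, depends only on $d$, $k$ and $\lambda T^2$.

### 3.1 Exponential Convergence of the Bouncy Particle Sampler

The same field handles a continuous-time sampler, with no change to the algorithm. The bouncy particle sampler moves along $\dot x=v$. At rate $\langle v,\nabla F(x)\rangle_+$ it reflects $v$ in the hyperplane orthogonal to $\nabla F(x)$. At rate $\kappa$ it redraws $v$ from $\mathcal N(0,I)$. For every $\kappa\ge0$ it preserves $\pi=\mu\otimes\mathcal N(0,I)$ [5]. Let $S_t$ be its semigroup.

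**Theorem 3.5.** *Let $F\in C^2$ and let $(F,\nabla F)$ be a tame potential. For every $\kappa>0$ there are $C,c>0$ such that*
$$\|S_tf-\pi(f)\|_{L^2(\pi)}\le Ce^{-ct}\|f-\pi(f)\|_{L^2(\pi)}\qquad\text{for all }f\in L^2(\pi),\ t\ge0.$$

The proof is in Appendix D.

## 4 Overview of the Tools

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$, called *definable* sets. It contains the semialgebraic sets and is closed under products, Boolean operations and projections. Its members in $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. Any set described by a first-order formula in definable maps is definable. There is one such structure in which both $\exp$ and the Gaussian distribution function are definable [26, 29].

We use two standard facts [8].

* *Monotonicity.* A definable function on a half-line $(r_0,\infty)$ is eventually $C^1$, monotone and of constant sign, and its derivative is definable.
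* *Definable choice.* If a definable family of sets $Z_r$ is nonempty for all $r>r_0$, there is a definable map $r\mapsto z(r)\in Z_r$.

**Theorem 4.1 (Fefferman–Shvartsman [11, Theorem 1.1]).** *There is a constant $\gamma_d$ with the following property. Assign to each point $x$ of a metric space a nonempty compact convex set $\mathcal K(x)\subset\mathbb R^d$. Suppose that every subset of at most $2^d$ points admits a $1$-Lipschitz map $y$ with $y(x)\in\mathcal K(x)$. Then the whole space admits a $\gamma_d$-Lipschitz such map.*

**Theorem 4.2 (Harris, in the form of [13]).** *Let $Q$ be a Markov kernel and let $V\ge0$ satisfy $QV\le aV+B$ with $a<1$. Suppose that for some $M>2B/(1-a)$ the measures $Q(x,\cdot)$ with $V(x)\le M$ all dominate one nonzero measure. Then $Q$ has a unique invariant probability measure $\mu$, and $\|Q^t(x,\cdot)-\mu\|_{\rm TV}\le C(1+V(x))\rho^t$ for some $C<\infty$ and $\rho<1$.*

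## 5 Proof of Theorem 3.3

We need one estimate on the integrator, which is proved in Appendix C.

**Lemma 5.1.** *There are $c_0,C_0>0$, depending only on $(F,g)$ and $T$, with the following property. If $u\ge1$, $H(x_0,v_0)\le u$, $h=T/N$ and $hu^k\le c_0$, then for all $j\le N$,*
$$|H_j-H_0|\le C_0hu^k\le1\qquad\text{and}\qquad h|g(x_j)|\le1.$$

**Step 1: Reversibility.** If $x\sim\mu$, then $(x,v,u)$ has density proportional to $e^{-u}\mathbf 1\{H(x,v)\le u\}$. So, given $u$ and $n$, the pair $(x,v)$ is uniform on the slice $\{H\le u\}$, and $h$ is fixed.

The map $\Phi:(x,v)\mapsto(x_n,-v_n)$ is a composition of measurable shears and a sign flip, so it preserves Lebesgue measure. It is an involution and it reverses the trajectory. Hence it preserves the set of points of the slice that pass the acceptance test. The map equal to $\Phi$ on this set and to the identity elsewhere is therefore a measure-preserving involution of the slice. This gives reversibility.

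**Step 2: Every high-energy trajectory turns a fixed fraction of its energy into kinetic energy.** Put $E=H_0$ and $N=N(u)$. Since $u\ge E\ge F(x)$, taking $F(x)$ large enough ensures that Lemma 5.1 applies, that $N\ge2$, and that $E\ge2(b+2)$. In particular $|H_j-E|\le1$ and $|v_{j+1}-p_j|\le1$. For $0\le j<N$ these give
$$E-2-|p_j|^2\ \le\ F(x_{j+1})\ \le\ E+2-\tfrac14|p_j|^2.\tag{3}$$

Let $A_j=\langle Y(x_j),p_j\rangle$. For $1\le j<N$ we have $p_j=p_{j-1}-hg(x_j)$. By (2) and (3),
$$\begin{aligned}A_j-A_{j-1}&=\langle Y(x_j)-Y(x_{j-1}),p_{j-1}\rangle-h\langle Y(x_j),g(x_j)\rangle\\&\le hK|p_{j-1}|^2-h\,(F(x_j)-b)\\&\le h\left[(K+1)|p_{j-1}|^2-\tfrac E2\right].\end{aligned}\tag{4}$$

Define
$$q=\frac1{NE}\sum_{j=0}^{N-1}|p_j|^2,\qquad \omega_j=\frac{\min(j,N-j)}N.$$
Then $\omega_j\le\frac12$ and $\sum_j\omega_j=\lfloor N^2/4\rfloor/N\ge N/5$. Since $F(x_j)\le E+1\le2E$, we also have $|Y(x_j)|\le2|x_j|\le4\sqrt{E/\lambda}$. Summation by parts and the Cauchy–Schwarz inequality give
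$$\sum_{j=1}^{N-1}\omega_j(A_j-A_{j-1})\ge-\frac1N\sum_{j=0}^{N-1}|A_j|\ge-4E\sqrt{q/\lambda}.$$
Bounding the left side from above by (4) and dividing by $E$, we obtain
$$\frac T{10}\le\frac T2(K+1)\,q+4\sqrt{q/\lambda}.$$
Hence
$$q\ge q_0:=\min\left\{\frac1{10(K+1)},\ \frac{\lambda T^2}{6400}\right\}.$$
The upper bound in (3) now gives
$$\frac1N\sum_{n=1}^NF(x_n)\le\left(1-\frac{q_0}4\right)E+2.\tag{5}$$

**Step 3: Drift.** Let $x'$ be the next state. The event $\{\zeta\ge1,\ |v|^2\le2d\}$ has probability at least $1/6$. On it every $n$ is accepted, because $H_j\le E+1\le u$ for all $j$. Also $E\le F(x)+d$, so for large $F(x)$ the right side of (5) is at most $(1-q_0/5)F(x)$.

By Markov's inequality, at least a fraction $q_0/10$ of the indices $n$ then satisfy $F(x_n)\le(1-q_0/10)F(x)$. With $\delta=q_0/60$ we conclude that, for all large $F(x)$,
$$\mathbb P(\mathcal G)\ge\delta,\qquad\text{where }\mathcal G=\{F(x')\le(1-\delta)F(x)\}.\tag{6}$$

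Whether or not the proposal is accepted, $F(x')\le u=F(x)+\xi$. Here $\xi=\frac12|v|^2+\zeta$ has the $\mathrm{Gamma}(d/2+1,1)$ law. Thus $F(x')\le F(x)+\xi-\delta F(x)\mathbf 1_{\mathcal G}$. Enlarging the constant to cover bounded values of $F$, we get on all of $\mathbb R^d$
$$PF\le(1-\delta^2)F+B.\tag{7}$$

**Step 4: Minorization.** Fix $R\ge2$ and let $\Lambda$ bound $|g|$ on $B_R$. There is $u_1$ such that $H_0,H_1\le u_1$ whenever $x\in B_R$, $|v|\le T\Lambda+1$ and $0<h\le T$. Restrict attention to such $v$, to $u\in[u_1,u_1+1]$, and to $n=1$. These moves are accepted.

On this set the joint density of $(v,u)$ is $(2\pi)^{-d/2}e^{F(x)-u}$, which is bounded below. The choice $n=1$ has probability at least $1/N(u_1+1)$. For each fixed $u$ the step size lies in $[T/N(u_1+1),T]$. As $v$ varies, $x_1=x+h(v-\frac h2g(x))$ covers the ball of radius $h$ about $x$. So there are $c>0$ and $\eta\in(0,1]$ with
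$$P(x,dy)\ge c\,\mathbf 1\{|y-x|\le\eta\}\,dy\qquad(x\in B_R).$$

Now let $x\in B_{R-1}$ and $m=\lceil2R/\eta\rceil$. Divide the segment from $x$ to $0$ into $m$ equal parts, and require the chain to visit the balls of radius $\eta/4$ about the division points in turn. This shows that $P^m(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on $B_{\eta/4}$.

**Step 5: Conclusion.** By (7), $P^mF\le(1-\delta^2)F+B/\delta^2$ for every $m\ge1$. Choose $R$ so that $\{F\le3B/\delta^4\}\subset B_{R-1}$, and take $m$ from Step 4. Theorem 4.2 applies to $Q=P^m$ and $V=F$. The distance to $\mu$ is nonincreasing in time, so the bound extends from multiples of $m$ to all $t$. ∎

**Proof of Corollary 3.4.** A reversible geometrically ergodic chain has an $L^2$ spectral gap and satisfies the central limit theorem for all $L^2$ functions [24]. For the cost, note that for $\theta>0$,
$$e^{\theta(F(x')-F(x))}\le e^{\theta\xi}-\big(1-e^{-\theta\delta F(x)}\big)\mathbf 1_{\mathcal G}.$$
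Choose $\theta$ so that $\mathbb Ee^{\theta\xi}\le1+\delta/4$. By (6), $Pe^{\theta F}\le(1-\delta/4)e^{\theta F}+C$. Hence $\mathbb Ee^{\theta u}$ is bounded uniformly over the iterations. Since $N(u)\le Ce^{\theta u}$, each iteration has bounded expected cost. By Theorem 3.3, $O(\log(1/\epsilon))$ iterations suffice. ∎

## 6 Ablation of the Step-Size Rule

Consider a linear net of width one and depth $L$, with weights $x=(w_1,\dots,w_L)$ and the single datum $(1,0)$:
$$F(x)=\tfrac12(w_1\cdots w_L)^2+\tfrac\lambda2|x|^2.$$
This potential is tame of order $2L-1$.

**Proposition 6.1.**

*(a) Let $L\ge2$ and let $N$ be constant. The function $f(x)=\operatorname{sign}(w_1)$ has mean zero under $\mu$, and the stationary chain $(X_i)$ satisfies, for large $t$,*
$$\mathbb E\Big(\frac1t\sum_{i=0}^{t-1}f(X_i)\Big)^2\ge\exp\big(-C(\log t)^{L/(2L-1)}\big)=t^{-o(1)}.$$

*(b) Let $L\ge3$, $\Delta<\infty$, $\lambda T^2\le1$ and $N(u)=o(u^{(L-1)/2})$. Then no $\rho<1$ satisfies $\|P^t(x,\cdot)-\mu\|_{\rm TV}=O(\rho^t)$ for every $x$.*

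Under the rule of Theorem 3.3, the spectral gap makes the error in (a) $O(1/t)$. In the setting of (b), the critical polynomial degree of $N$ lies between $(L-1)/2$ and $2L-1$. It is therefore linear in the depth.

*Proof.* (a) Put $a=2L-1$ and let $x\in[r,2r]^L$ with $r$ large. If all coordinates of a point have modulus of order $\sigma\ge1$, then all coordinates of the gradient there have modulus of order $\sigma^a$.

Suppose $\xi\le cr^{2a}$ for a small enough constant $c$. Then all coordinates of $x_1=x+hv-\frac{h^2}2g(x)$ have modulus of order $r^a$. By the recursion $x_{j+1}=2x_j-x_{j-1}-h^2g(x_j)$, those of $x_j$ have modulus of order $r^{a^j}$, for each of the finitely many $j\le N$. So $F(x_n)\ge c'r^{2La}$, whereas $u\le Cr^{2a}$, and the proposal is rejected.

The chain therefore leaves $x$ with probability at most $Ce^{-cr^{2a}/2}$. Choose $r^{2a}=C'\log t$ with $C'$ large. A chain started in $[r,2r]^L$ then stays put for $t$ steps with probability at least $1/2$, and its average of $f$ is $1$. Since $\mu([r,2r]^L)\ge e^{-Cr^{2L}}$, the claim follows.

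(b) Let $x=(r,\dots,r,0)$, so that $g(x)=\lambda x$. Fix $(v,\zeta)$ with the last coordinate of $v$ nonzero, and let $r\to\infty$. Then $u$ is of order $r^2$, so $\sigma:=hr^{L-1}\to\infty$.

We have $x_1=(1-\lambda h^2/2)x+hv$, and $1-\lambda h^2/2\ge1/2$. The product of the coordinates of $x_1$ thus has modulus at least $c\sigma$. Since $hr=o(\sigma)$,
$$F(x_1)-F(x)\ge c\sigma^2-C(h^2r^2+hr)\longrightarrow\infty.$$
So eventually $H_1>u+\Delta$, and the proposal is rejected. By dominated convergence, the rejection probability $\alpha(x)$ tends to $1$. As $\mu$ has no atoms, $\|P^t(x,\cdot)-\mu\|_{\rm TV}\ge\alpha(x)^t$. ∎

## 7 Conclusion

On deep nets with Gaussian priors, HMC with a random trajectory length is geometrically ergodic once its step size shrinks fast enough at high energy. With a fixed step size it can lose every polynomial rate. No condition on width, data, prior variance or dissipativity is needed.

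Two questions remain. The constant $K$ inherits a dependence on the dimension from Theorem 4.1, while Step 2 needs only an upper bound on the symmetric part of $DY$. A dimension-free bound there would make the contraction at high energy independent of the size of the net. It is also open whether the uniform choice of $n$ can be replaced by the No-U-Turn rule, which may stop early inside a narrow valley.

## Appendix A: Neural Posteriors Are Tame (Lemma 3.1)

The right side of (1) is nonnegative. So $\phi$ is convex with subgradients $s$, and both $\phi$ and $f$ are $O(R^k)$-Lipschitz on $B_R$.

**Elementary maps.** Suppose $f$ is $C^2$ with second derivative bounded by $CR^{k-1}$ on $B_R$. Then $(f,Df)$ has order $k$, with $\phi(x)=CR^{k-1}|x|^2/2$ and $s=\nabla\phi$. This covers the smooth operations in the lemma, the two losses and the prior. For ReLU and maxima, $f$ is convex and $J$ is a subgradient chosen by a fixed tie-breaking rule. In that case take $\phi=f$ and $s=J^\top$.

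**Closure.** To stack two maps, add their control functions. To compose, let $(f,J)$ have control $(\phi,s)$ on $B_R$. Then $f(B_R)\subset B_{R'}$, with $R'$ polynomial in $R$. Let $(\tilde f,\tilde J)$ have control $(\tilde\phi,\tilde s)$ on $B_{R'}$, with $|\tilde J|,|\tilde s|\le\Lambda$.

Write $\Xi=f(y)-f(x)-J(x)(y-x)$. Then
$$\begin{aligned}&|\tilde f(f(y))-\tilde f(f(x))-\tilde J(f(x))J(x)(y-x)|\\&\qquad\le\tilde\phi(f(y))-\tilde\phi(f(x))-\langle\tilde s(f(x)),J(x)(y-x)\rangle+2\Lambda|\Xi|.\end{aligned}$$
So the composite, with the Jacobian given by the chain rule, satisfies (1) with control function $\tilde\phi\circ f+2\Lambda\phi$ and slope $J^\top(\tilde s\circ f)+2\Lambda s$. All bounds are polynomial in $R$. Backpropagation computes exactly this chain rule, so $(F,g^\top)$ has finite order.

Each elementary map and its chosen Jacobian is definable from $\exp$ and the Gaussian distribution function. Hence so are $F$ and $g$. Finally, the loss is nonnegative, so the prior gives condition 3 after adding a constant. ∎

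## Appendix B: Construction of the Euler Field (Lemma 3.2)

**Growth of definable functions.** Let $a(r)$ be definable on a half-line. By monotonicity, $ra'(r)$ has a limit in $[-\infty,\infty]$. So does $ra'(r)/a(r)$, unless $a$ is eventually zero. L'Hôpital's rule gives two facts.

* (G1) If $a$ is bounded, then $ra'\to0$, because $a/\log r$ has the same limit.
* (G2) If $a$ is not eventually zero, then $ra'/a$ and $\log|a|/\log r$ have the same limit $\ell(a)\in[-\infty,\infty]$.

**The chain rule.** Let $x(r)$ be a $C^1$ curve in $B_R$. Then $\phi\circ x$ is locally Lipschitz, so it is differentiable at almost every $r_0$. At such a point, the function
$$r\mapsto\phi(x(r))-\phi(x(r_0))-\langle s(x(r_0)),x(r)-x(r_0)\rangle$$
is differentiable and attains its minimum value $0$. It is therefore $o(r-r_0)$. By (1),
$$(F\circ x)'(r)=\langle g(x(r)),x'(r)\rangle\quad\text{for almost every }r.\tag{8}$$

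**Selections on finitely many points.** Define
$$\mathcal A_r=\{x:r/4\le|x|\le4r\},\qquad \mathcal K(x)=\left\{y:|y|\le\tfrac32|x|,\ \langle y,g(x)\rangle\ge\tfrac32F(x)\right\}.$$
The sets $\mathcal K(x)$ are compact and convex. Give $\mathcal A_r$ the metric
$$\operatorname{dist}_r(x,x')=(k+1)|x-x'|+r^{-k}\,\mathbf 1\{x\ne x'\}.$$

*Claim.* Let $M=2^d$. For all large $r$ and all $x_1,\dots,x_M\in\mathcal A_r$, not necessarily distinct, there are $y_i\in\mathcal K(x_i)$ with $|y_i-y_j|\le\operatorname{dist}_r(x_i,x_j)$ for all $i,j$.

Suppose not. The tuples that violate the claim form a definable family indexed by $r$. The set of $r$ for which this family is nonempty is definable and unbounded, so it contains a half-line. Definable choice gives definable curves $x_1(r),\dots,x_M(r)$ that violate the claim for every large $r$. We show that the vectors
$$y_i=r\,x_i'(r)$$
satisfy it for almost every large $r$.

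*Size.* Apply (G1) to the coordinates of $x_i(r)/r$. This gives $y_i=x_i+o(r)$, so eventually $|y_i|\le\frac32|x_i|$.

*Direction.* The definable function $a(r)=F(x_i(r))$ is at least $\lambda r^2/32$, so $\ell(a)\ge2$. By (G2), eventually $ra'\ge\frac32a$. By (8), $\langle y_i,g(x_i)\rangle\ge\frac32F(x_i)$ for almost every large $r$.

*Differences.* Let $a$ be a coordinate of $x_i-x_j$ that is not eventually zero. Since $|a|\le8r$, we have $\ell(a)\le1\le k$. If $\ell(a)\ge-k$, then eventually $|ra'|\le(k+1)|a|$. If $\ell(a)<-k$, then $r^ka\to0$, and (G1) applied to $r^ka$ gives $ra'=o(r^{-k})$. Hence
$$|y_i-y_j|\le(k+1)|x_i-x_j|+o(r^{-k}).$$
The curves $x_i$ and $x_j$ are either eventually distinct or eventually equal, and in the second case $y_i=y_j$. In both cases eventually $|y_i-y_j|\le\operatorname{dist}_r(x_i,x_j)$.

This contradiction proves the claim. In particular, $\mathcal K(x)$ is nonempty on $\mathcal A_r$ for large $r$.

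**Selection on an annulus.** By Theorem 4.1, for large $r$ there is a map $y_r$ on $\mathcal A_r$ with $y_r(x)\in\mathcal K(x)$ that is $\gamma_d$-Lipschitz for $\operatorname{dist}_r$. It may be discontinuous in the Euclidean topology, so we smooth it at the scale $\sigma=r^{-k}$.

Fix a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{m\in\mathbb Z^d}\psi(\cdot-m)=1$. For $r/2<|x|<2r$, put
$$Y_r(x)=\sum_{m\in\mathbb Z^d}\psi(x/\sigma-m)\,y_r(\sigma m).$$
Only lattice points with $|\sigma m-x|\le\sqrt d\,\sigma$ contribute. For large $r$ they lie in $\mathcal A_r$ and satisfy
$$|y_r(\sigma m)-y_r(x)|\le K_0\sigma,\qquad K_0=\gamma_d\big((k+1)\sqrt d+1\big).$$
Hence $|Y_r(x)-y_r(x)|\le K_0\sigma$. The gradients of the weights sum to zero, so
$$DY_r(x)=\sigma^{-1}\sum_m\big(y_r(\sigma m)-y_r(x)\big)\,\nabla\psi(x/\sigma-m)^\top.$$
This is bounded in terms of $d$ and $k$ alone. Since $|g(x)|\le C(2r)^k$, for large $r$ we also have
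$$|Y_r(x)|\le2|x|,\qquad\langle Y_r(x),g(x)\rangle\ge\tfrac32F(x)-2^kCK_0\ge F(x).$$

**Gluing.** Take a smooth $\chi\ge0$ supported in $(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}t)=1$ for all $t>0$. For large $j_0$, set
$$Y(x)=\sum_{j\ge j_0}\chi(2^{-j}|x|)\,Y_{2^j}(x).$$
Then $Y$ is smooth and $|Y(x)|\le2|x|$. At most two terms are nonzero at any point. The $j$-th cutoff has gradient $O(2^{-j})$ and multiplies a vector of length at most $2^{j+2}$. So $|DY|\le K$, with $K$ depending only on $d$ and $k$.

For $|x|\ge2^{j_0}$ the weights sum to one, so $\langle Y,g\rangle\ge F$ there. On the remaining ball, $F$, $g$ and $Y$ are bounded, which determines $b$. ∎

## Appendix C: The Energy Error of the Leapfrog Integrator (Lemma 5.1)

Let $R=1+\sqrt{2(u+1)/\lambda}$, and take $(\phi,s)$ from (1) on $B_R$. There $|g|,|s|\le\Lambda:=Cu^{k/2}$. Write $g_j=g(x_j)$ and $s_j=s(x_j)$.

Suppose $x_0,\dots,x_n\in B_R$, with $n\le N$. Then, for $j\le\min(n,N-1)$,
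$$|p_j|\le\sqrt{2u}+T\Lambda\le Cu^{k/2}.\tag{9}$$
Expanding $v_j=p_j+\frac h2g_j$ and $v_{j+1}=p_j-\frac h2g_{j+1}$ gives
$$H_{j+1}-H_j=\tau_j+\tfrac{h^2}8\big(|g_{j+1}|^2-|g_j|^2\big),$$
where
$$\tau_j=F(x_{j+1})-F(x_j)-\tfrac12\langle g_j+g_{j+1},x_{j+1}-x_j\rangle.$$

Apply (1) to the pair $(x_j,x_{j+1})$ in both orders and add. The values of $\phi$ cancel, leaving
$$|\tau_j|\le\tfrac12\langle s_{j+1}-s_j,x_{j+1}-x_j\rangle=\tfrac h2\langle s_{j+1}-s_j,p_j\rangle.$$
For $n\ge1$, summation by parts and $p_{j-1}-p_j=hg_j$ give
$$\sum_{j=0}^{n-1}\langle s_{j+1}-s_j,p_j\rangle=\langle s_n,p_{n-1}\rangle-\langle s_0,p_0\rangle+h\sum_{j=1}^{n-1}\langle s_j,g_j\rangle\le Cu^k.$$
The terms in $h^2$ telescope, and their sum has modulus at most $h^2\Lambda^2/8\le Chu^k$. So $|H_n-H_0|\le C_0hu^k$.

It remains to check that the trajectory stays in $B_R$. Choose $c_0$ so small that $hu^k\le c_0$ forces $C_0hu^k\le1$, $h\Lambda\le1$, and $h|p_j|\le1$ in (9). Then $F(x_n)\le H_n\le u+1$, so $|x_n|\le R-1$. If $n<N$, it follows that $x_{n+1}\in B_R$. Since $x_0\in B_R$, induction on $n$ completes the proof. ∎

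## Appendix D: Proof of Theorem 3.5

Here $\|\cdot\|$ is the norm of $L^2(\pi)$, $\|\cdot\|_1$ is the total variation norm of a signed measure, and $\Pi$ averages over the velocity. Let $\pi(f)=0$ and $\|f\|=1$, and define $\varepsilon\ge0$ by $\varepsilon^2=1-\|S_1f\|^2$. By the semigroup property, it suffices to bound $\varepsilon$ below by a positive constant independent of $f$.

Put $f_t=S_{1-t}f$ for $t\in[0,1]$. Then $\pi(f_t)=0$ and $1-\varepsilon^2\le\|f_t\|^2\le1$.

**The measures $f_t^2\pi$ almost follow the dynamics.** For the stationary process $Z$, the process $f_t(Z_t)$ is a martingale. So for $t_0\le t$ we have $\mathbb E(f_t(Z_t)-f_{t_0}(Z_{t_0}))^2\le\varepsilon^2$. By the Cauchy–Schwarz inequality,
$$\|(f_{t_0}^2\pi)S_{t-t_0}-f_t^2\pi\|_1\le\mathbb E|f_t(Z_t)^2-f_{t_0}(Z_{t_0})^2|\le2\varepsilon.\tag{10}$$

**Their velocities are almost Gaussian.** The generator is $\mathcal L=\mathcal L_0+\kappa(\Pi-I)$, where $\mathcal L_0$ generates the contraction semigroup of the sampler with $\kappa=0$. Differentiating $\|S_tf\|^2$ on the domain of $\mathcal L$ and extending by density gives
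$$2\kappa\int_0^1\|f_t-\Pi f_t\|^2dt\le\varepsilon^2.$$
Let $m_t=(\Pi f_t)^2\pi$. This measure has mass at most one, and it is the product of a measure in $x$ with $\mathcal N(0,I)$. The last display gives
$$\int_0^1\|m_t-f_t^2\pi\|_1\,dt\le C\varepsilon.\tag{11}$$
Choose $t_0\le1/2$ at which the integrand is at most $2C\varepsilon$, and put $\nu_t=m_{t_0}S_{t-t_0}$. By (10) and (11),
$$\int_{1/2}^1\|\nu_t-m_t\|_1\,dt\le C\varepsilon.\tag{12}$$

**Their mass cannot be far out.** Let $G=Y/\sqrt{1+|x|^2}$. By (2), $G$ and $DG$ are bounded and $\langle G,\nabla F\rangle\ge c|x|-C$. Let $\hat g=\nabla F/|\nabla F|$, with a fixed unit vector at critical points. For $w(x,v)=\langle G(x),v\rangle$ we compute
$$\mathcal Lw=\langle DG\,v,v\rangle-\kappa w-2\langle G,\nabla F\rangle\langle v,\hat g\rangle_+^2\le C(1+|v|^2)-c\,|x|\,\langle v,\hat g\rangle_+^2.$$

The speed changes only at refreshments and the jump rate grows polynomially, so Dynkin's formula applies to $w$ from each starting point. Integrate it against $m_{t_0}$. Reflections preserve the speed, so $\int|v|^2d\nu_t\le d$ for all $t\ge t_0$. Since $|w|\le2|v|$, we obtain
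$$\int_{1/2}^1\!\int|x|\,\langle v,\hat g\rangle_+^2\,d\nu_t\,dt\le C.$$
Thus the set $\{|x|>R,\ \langle v,\hat g\rangle\ge1\}$ has $\nu_t$-measure at most $C/R$, on average over $t\in[1/2,1]$. Its $m_t$-measure is a fixed positive multiple of $m_t(|x|>R)$. Also $m_t(|v|>R)\le d/R^2$.

Let $Q_R=B_R\times B_R$ with $R\ge1$. By (11) and (12), some $t\in[1/2,1]$ satisfies
$$\int_{Q_R^c}f_t^2\,d\pi\le\eta:=C_1(R^{-1}+\varepsilon),\tag{13}$$
where $C_1$ does not depend on $R$ or $f$.

**Mixing on $Q_R$.** Start from $(x,v)\in Q_R$. Consider paths on $[0,1/2]$ with no reflection and exactly two refreshments, at times $t_1\le1/6$ and $t_2\ge1/3$, with new velocities $v'$ and $v''$. They end at
$$\big(x+t_1v+(t_2-t_1)v'+(\tfrac12-t_2)v'',\ v''\big),$$
which is a uniformly nondegenerate affine image of $(v',v'')$. Ending in $Q_R$ forces $|v'|,|v''|\le CR$, so the reflection rate along the path is bounded. As $\pi$ has a bounded density, there is $c_R>0$ with $S_{1/2}(z,\cdot)\ge c_R\,\pi|_{Q_R}$ for all $z\in Q_R$.

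Let $\bar f$ be the $\pi$-average of $f_t$ on $Q_R$. Then
$$\varepsilon^2\ge\|f_t\|^2-\|S_{1/2}f_t\|^2=\int\operatorname{Var}_{S_{1/2}(z,\cdot)}(f_t)\,\pi(dz)\ge c_R\,\pi(Q_R)\int_{Q_R}(f_t-\bar f)^2d\pi.$$

Fix $R$ so that $\pi(Q_R)\ge1/2$ and $3C_1/R\le1/2$. Since $\pi(f_t)=0$, (13) gives $\pi(Q_R)|\bar f|\le\sqrt\eta$, and so $\pi(Q_R)\bar f^2\le2\eta$. Therefore
$$1-\varepsilon^2\le\|f_t\|^2\le3\eta+\frac{2\varepsilon^2}{c_R}\le\frac12+3C_1\varepsilon+\frac{2\varepsilon^2}{c_R}.$$
This bounds $\varepsilon$ below by a positive constant independent of $f$. ∎
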